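# Matching Iteration Bounds for a Large Update Interior-Point Method on $P_*(\kappa)$ Linear Complementarity Problems with Large Handicap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini and Peyghami stated the iteration bound $O(q\sqrt n(\log n)^{1+1/q}\log\frac n\varepsilon)$, which does not contain $\kappa$, for a kernel-based large update method for $P_*(\kappa)$ linear complementarity problems. We study how far this bound can be improved when $1\le q\le\log n$ and the proximity threshold is proportional to $n$. We construct problems on which every step size rule with sufficient decrease needs $\Omega(\kappa\sqrt n(\log n)^{1/q}\log\frac n\varepsilon)$ iterations from a point of the central path. With $m=\lceil\log_2(\kappa n^2/\varepsilon)\rceil$, this requires that $m\le n^{1/4}$ and that $\kappa$ is at least a large multiple of $m+(\log n)^{2/q}$. The same bound holds for exact line search if $\kappa$ is at least a large multiple of $mq^2(\log n)^{2+2/q}$. We also prove an upper bound that matches up to a constant factor when $\kappa\ge q\log n$. In particular, for $q\ge2$ and inverse polynomial accuracy, a rule with sufficient decrease can attain the $\kappa$-free bound if and only if $\kappa=O(q\log n)$.

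**Keywords:** linear complementarity problem, interior point method, kernel function, large update method, handicap, lower bound.

**AMS Subject Classification:** 90C33, 90C51, 90C60

## 1. Introduction

Interior Point Methods (IPMs) have been a main tool of Linear Optimization (LO) since the work of Karmarkar [7]. Kojima et al. [8] extended their theory to the Linear Complementarity Problem

$$s=Mx+p,\qquad xs=0,\qquad x\ge0,\ s\ge0, \tag{LCP}$$

where $p\in R^n$ and $M\in R^{n\times n}$ is a $P_*(\kappa)$ matrix. Small update methods solve this problem to accuracy $\varepsilon$ in $O((1+\kappa)\sqrt n\log\frac n\varepsilon)$ iterations.

For large update methods, Peng, Roos and Terlaky [12] improved the classical bounds by replacing the logarithmic barrier with self-regular kernel functions. Lesaja and Roos [9] and El Ghami and Steihaug [6] analyzed wide classes of kernels for $P_*(\kappa)$ LCPs. The best large update bound in this framework is $O((1+2\kappa)\sqrt n\log n\log\frac n\varepsilon)$. Amini and Peyghami [2] introduced the kernel

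$$\psi(t)=\frac{t^2-1}{2}+\frac{\exp(t^{-q}-1)-1}{q},\qquad q\ge1. \tag{1.1}$$

In the manuscript [3] they stated for $P_*(\kappa)$ LCPs the same bound as for LO, namely

$$O\left(q\sqrt n\,(\log n)^{1+\frac1q}\log\frac n\varepsilon\right). \tag{1.2}$$

Their default step contains a factor $1/(1+2\kappa)$, which is dropped in the estimate before their equation (5.5). If $\kappa$ is not treated as a constant, their argument gives (1.2) multiplied by $1+2\kappa$. It is natural to ask for which $\kappa$ the bound (1.2) is true, and which of its factors are necessary.

Recently, Ma, Végh and Vladu [10] showed that Newton steps near the central path reduce the duality gap by a constant factor in $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations. Thus linear dependence on $\kappa$ can be an artifact of the analysis. The classical lower bounds concern LO. Todd and Ye [13] obtained $\Omega(n^{1/3})$ iterations for long step methods, and Deza, Nematollahi and Terlaky [5] obtained $\Omega(\sqrt{n/\log^3n})$ for path following methods. Allamigeon et al. [1] proved that log-barrier methods are not strongly polynomial. We know of no published lower bound for a large update method that is tight in $\kappa$, $n$ and $\varepsilon$ together.

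The aim of this paper is to give such a bound. Let $1\le q\le\log n$, and let the proximity threshold be proportional to $n$. We show that the method of [3] with backtracking takes

$$\Theta\left(\kappa\sqrt n\,(\log n)^{\frac1q}\log\frac n\varepsilon\right) \tag{1.3}$$

iterations in the worst case, and that no step size rule with sufficient decrease does better. Here we assume

$$m:=\lceil\log_2(\kappa n^2/\varepsilon)\rceil\le n^{1/4},\qquad \kappa\ge q\log n,\qquad \kappa\ge C_*\big(m+(\log n)^{2/q}\big),$$

where $C_*$ is a large constant. For exact line search we obtain (1.3) under the further condition $\kappa\ge C_*mq^2(\log n)^{2+2/q}$. In these ranges the factor $q\log n$ can be removed from the corrected bound of [3], and nothing else can. When also $\kappa\gg n^{5/4}$, the large update method is provably slower in the worst case than the method of [10].

In our example, many identical variables drive two short chains of variables. Each chain folds an interval repeatedly, an idea familiar from the polyhedral approximation of Ben-Tal and Nemirovski [4]. Up to signs, the matrix of a chain is that of Murty [11]. Repetition was used to bend the central path in [5], and the shift by one third between our chains is a standard device for dyadic grids. The main new tool is a potential function which compares the second order error of a step with the amount that the barrier can repair.

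The paper is organized as follows. Section 2 recalls the algorithm, and Section 3 collects the properties of the kernel. Section 4 gives a longer default step and the upper bound. Section 5 constructs the hard problems, and Section 6 proves the lower bound and its consequences.

Products, quotients and square roots of vectors are taken coordinatewise. We write $\|\cdot\|$ for the 2-norm and $\log$ for the natural logarithm. A superscript $+$ marks a value after a step.

## 2. Preliminary

**Definition 2.1** ([8]). Let $\kappa\ge0$. A matrix $M$ is a $P_*(\kappa)$ matrix if

$$x^TMx+4\kappa\sum_{i=1}^n\max\{x_i(Mx)_i,0\}\ge0\qquad\text{for all }x\in R^n .$$

The least such $\kappa$ is the *handicap* of $M$.

Let $(x,s)$ be strictly feasible, that is, $s=Mx+p$ and $x,s>0$. For $\mu>0$ put

$$v=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad g=-\nabla\Psi(v).$$

The search direction is the solution of

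$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\mu vg, \tag{2.1}$$

which is unique for a $P_*(\kappa)$ matrix [8]. The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy $d_x+d_s=g$ and $d_xd_s=\Delta x\Delta s/\mu$.

A step size $\alpha>0$ is *feasible* if $x+\alpha\Delta x>0$ and $s+\alpha\Delta s>0$. For such a step,

$$(v^+)^2=(v+\alpha d_x)(v+\alpha d_s)=v^2+\alpha vg+\alpha^2d_xd_s,\qquad 0<v^+\le v+\frac\alpha2 g. \tag{2.2}$$

The last inequality is the arithmetic-geometric mean inequality. We write $f(\alpha)=\Psi(v^+)-\Psi(v)$. By scaling $x$, $s$ and $p$, we may take the initial value of $\mu$ to be 1.

**Algorithm 1. Generic Large Update Algorithm**

```
Input: a threshold τ; an accuracy ε; an update parameter θ;
       a strictly feasible (x, s) with Ψ(v) ≤ τ for μ = 1.
while nμ ≥ ε do                              (outer iteration)
    μ := (1 − θ)μ;  v := sqrt(xs/μ);
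    while Ψ(v) ≥ τ do                        (inner iteration)
        solve (2.1) and choose a feasible step size α;
        x := x + αΔx;  s := s + αΔs;  v := sqrt(xs/μ);
```

By the number of iterations we mean the total number of inner iterations.

**Definition 2.2.** Fix $\gamma\in(0,\frac14]$. A feasible step has *sufficient decrease* if

$$f(\alpha)\le-\gamma\alpha\|g\|^2. \tag{2.3}$$

*Backtracking* takes the first of $1,\frac12,\frac14,\dots$ that is feasible and satisfies (2.3). *Exact line search* takes a minimizer of $f$ over the feasible steps.

**Remark 2.3.** Since $f'(0)=-\frac12\|g\|^2$, inequality (2.3) is the Armijo condition. The conclusion of Lemma 5.2 in [3] is (2.3) with $\gamma=\frac14$. Our lower bound allows any choice of steps satisfying (2.3), even one made with full knowledge of the problem.

Throughout the paper, $\theta\in(0,1)$, $\tau_0>0$ and $\gamma$ are fixed, and

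$$\tau=\tau_0n,\qquad 1\le q\le\log n,\qquad 0<\varepsilon\le1,\qquad L=\log\frac n\varepsilon .$$

The letters $c$ and $C$ denote positive constants that may change from line to line. All constants depend only on $\theta,\tau_0,\gamma$, and $n$ is assumed large in terms of these three numbers. The number $U$ of outer iterations satisfies $U\le L/\theta+1\le CL$.

## 3. The kernel function and its barrier behavior

Write

$$\psi(t)=\frac{t^2-1}2+\beta(t)-\beta(1),\qquad \beta(t)=\frac1q\exp(t^{-q}-1),\qquad b(t)=-\beta'(t)=qt^{-q-1}\beta(t).$$

The functions $\beta$ and $b$ are positive and decreasing, with $b(1)=1$ and $\beta(1)\le1$. We have $g_i=b(v_i)-v_i$ and $\psi''\ge1$. Hence

$$\tfrac12(t-1)^2\le\psi(t)\le\tfrac12\psi'(t)^2,\qquad \beta(t)\le\psi(t)+2. \tag{3.1}$$

In particular, $\|g\|^2\ge2\Psi(v)$.

Before an update of $\mu$ we have $\|v\|\le\sqrt n+\sqrt{2\tau}$ by (3.1). Since $\beta$ is decreasing, the update raises $\Psi$ by at most $\theta\|v\|^2/(2(1-\theta))$. All steps considered here decrease $\Psi$. Therefore

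$$\Psi(v)\le C_0n \tag{3.2}$$

throughout the algorithm, where $C_0$ depends only on $\theta$ and $\tau_0$.

Two quantities describe the barrier:

$$\lambda=(\log n)^{-1/q},\qquad Q=q\log n .$$

The first gives the location at which the barrier becomes large, and the second gives its steepness there. They satisfy

$$\frac1{\log n}\le\lambda\le1,\qquad \log n\le Q\le\log^2n. \tag{3.3}$$

**Lemma 3.1.**

*a) If $\psi(t)\le C_0n$, then $t\ge\lambda/2$ and $b(t)\le4Q\beta(t)/\lambda$. Moreover, $-ub'(u)\le4Qb(u)$ for all $u\ge(1-1/Q)t$.*

*b) If $t\ge8\lambda$, then $b(t)\le n^{1/6}$.*

*c) For all $t>0$, we have $\beta(t)\le n^{1/6}+64\lambda b(t)/Q$.*

**Proof:** a) By (3.1), $\exp(t^{-q}-1)\le q(C_0n+2)$, so $t^{-q}\le2\log n$. This gives the first two claims. For $u\ge(1-1/Q)t$ we have $u^{-q}\le2\log n/(1-q/Q)\le3\log n$. Hence $-ub'(u)/b(u)=qu^{-q}+q+1\le4Q$.

b) Here $t^{-q}\le\frac18\log n$ and $1/t\le\log n$, so $b(t)\le n^{1/8}\log^2n\le n^{1/6}$.

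c) If $t^{-q}\le\frac18\log n$, then $\beta(t)\le n^{1/8}$. Otherwise $t\le8\lambda$, and $\beta(t)=tb(t)/(qt^{-q})\le64\lambda b(t)/Q$. ■

By (3.2), part a) applies to every coordinate of every iterate.

## 4. A Longer Default Step Size

We expand $\Psi$ in the variables $v_i^2$. The handicap and the steepness then enter additively. Put $h(w)=\psi(\sqrt w)$, so that

$$h'(t^2)=\frac12\left(1-\frac{b(t)}t\right),\qquad h''(t^2)=\frac{b(t)-tb'(t)}{4t^3}>0. \tag{4.1}$$

**Lemma 4.1.** *There is a constant $c_0>0$ with the following property. If $M$ is a $P_*(\kappa)$ matrix and $\tau\le\Psi(v)\le C_0n$, then every step size*

$$0<\alpha\le\hat\alpha:=\frac{c_0\lambda}{(\kappa+Q)\|g\|}$$

*is feasible and satisfies $f(\alpha)\le-\frac14\alpha\|g\|^2$.*

**Proof:** As in [3, Lemma 4.1], the positive entries of $d_xd_s$ have sum at most $\frac14\|g\|^2$, because $d_x+d_s=g$. Definition 2.1 then gives $\sum_i|d_{x_i}d_{s_i}|\le(1+\kappa)\|g\|^2$.

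Let $w=\alpha vg+\alpha^2d_xd_s$. Using $v_i\ge\lambda/2$ and taking $c_0\le\frac14$, we get

$$\|w/v\|\le\alpha\|g\|+\frac{2(1+\kappa)}\lambda\alpha^2\|g\|^2\le2\alpha\|g\|,\qquad \frac{|w_i|}{v_i^2}\le\frac{4\alpha\|g\|}{\lambda}\le\frac1Q .$$

So no product $x_is_i$ vanishes along the step, and the step is feasible.

By (4.1) and Lemma 3.1a, $h''\le CQb(v_i)/v_i^3$ between $v_i^2$ and $v_i^2+w_i$. Since $\|g\|\ge1$, we also have $b(v_i)/v_i=1+g_i/v_i\le3\|g\|/\lambda$. Taylor's formula gives

$$f(\alpha)\le-\sum_i\frac{g_iw_i}{2v_i}+\frac{CQ\|g\|}\lambda\|w/v\|^2\le-\frac\alpha2\|g\|^2+\frac{C(\kappa+Q)}\lambda\alpha^2\|g\|^3 .$$

The lemma follows when $c_0$ is small enough. ■

**Theorem 4.2.** *Let $M$ be a $P_*(\kappa)$ matrix, $\kappa\ge0$. With the step $\hat\alpha$, with backtracking, or with exact line search, the number of iterations of Algorithm 1 is at most*

$$C\,(\kappa+q\log n)\sqrt n\,(\log n)^{\frac1q}\log\frac n\varepsilon .$$

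**Proof:** Backtracking returns a step of size at least $\hat\alpha/2$. Thus each of the three rules decreases $\Psi$ by at least $\frac\gamma2\hat\alpha\|g\|^2$. Since $\|g\|^2\ge2\tau$, this is at least $c\lambda\sqrt n/(\kappa+Q)$. By (3.2), an outer iteration contains at most $C(\kappa+Q)\sqrt n/\lambda$ inner iterations, and $U\le CL$. ■

## 5. A Family of Hard Problems

### 5.1 The construction

Let $\kappa\ge1$, let $m\le n/4$ be a positive integer, and put

$$\sigma=\sqrt{\kappa n},\qquad a_j=2^{-j}\sigma\quad(j\ge0).$$

The problem $\mathcal H(n,\kappa,m)$ has $n-2m$ *clock coordinates*, with equations $s_i=x_i$. Let $z$ be the average of these $x_i$.

The other $2m$ coordinates form two *chains*, one for each $\omega\in\{0,\frac13\}$. We number the coordinates of a chain by $j=1,\dots,m$ and suppress $\omega$ in the notation. The equations of a chain are

$$u_0=\sigma(z-\omega),\qquad s_j=x_j-u_{j-1},\qquad u_j=x_j+s_j-a_j\quad(j=1,\dots,m). \tag{5.1}$$

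The $u_j$ are abbreviations for affine functions of $x$. Eliminating them gives $s=Mx+p$, where $M$ is lower triangular with unit diagonal.

At the *starting point*, all clock coordinates equal 1, and recursively $x_j=\frac12\big(u_{j-1}+\sqrt{u_{j-1}^2+4}\big)$. Then every product $x_is_i$ equals 1, so this point is on the central path with $\mu=1$.

**Lemma 5.1.** *$M$ is a $P_*(\kappa)$ matrix.*

**Proof:** Let $\Delta x$ be arbitrary and $\Delta s=M\Delta x$. Let $\Delta z$ and $\Delta u_j$ be the induced changes of $z$ and $u_j$. By (5.1), $\Delta x_j-\Delta s_j=\Delta u_{j-1}$ and $\Delta x_j+\Delta s_j=\Delta u_j$. Hence

$$\Delta x_j\Delta s_j=\tfrac14\left((\Delta u_j)^2-(\Delta u_{j-1})^2\right). \tag{5.2}$$

The sum over one chain telescopes and is at least $-\frac14\kappa n(\Delta z)^2$. The clock products are nonnegative, and their sum is at least $\frac n2(\Delta z)^2$. So the expression in Definition 2.1 is at least $(-\frac12+2)\kappa n(\Delta z)^2\ge0$. ■

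### 5.2 The search direction

The clock equations in (2.1) are uncoupled and identical. Thus all clock coordinates remain equal to $z$ during the algorithm. We denote their common entries of $v$ and $g$ by $v_0$ and $g_0$. Then

$$v_0=\frac z{\sqrt\mu},\qquad \Delta z=\frac{\sqrt\mu\,g_0}2,\qquad v_0^+=v_0+\frac\alpha2g_0. \tag{5.3}$$

In a chain, put $y_j=x_j+s_j=\sqrt{u_{j-1}^2+4\mu v_j^2}$ and define $\varphi_j\in(0,\pi)$ by

$$\cos\varphi_j=\frac{u_{j-1}}{y_j},\qquad \sin\varphi_j=\frac{2\sqrt\mu\,v_j}{y_j}.$$

For the search direction, let

$$\xi_j=\frac{\Delta u_j}{\sqrt\mu},\qquad \eta_j=\xi_{j-1}\sin\varphi_j-g_j\cos\varphi_j .$$

Note that $\xi_0=\sigma g_0/2$ in both chains.

**Lemma 5.2.** *For each chain coordinate and each feasible step,*

$$(v_j^+)^2=\left(v_j+\frac\alpha2g_j\right)^2-\frac{\alpha^2}4\eta_j^2,\qquad \Big|\xi_j-\xi_0\prod_{i=1}^j\cos\varphi_i\Big|\le\|g\|. \tag{5.4}$$

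**Proof:** The second equation of (2.1) reads $y_j\Delta u_j-u_{j-1}\Delta u_{j-1}=2\mu v_jg_j$. Equivalently,

$$\xi_j=\xi_{j-1}\cos\varphi_j+g_j\sin\varphi_j .$$

Thus $\xi_j^2+\eta_j^2=\xi_{j-1}^2+g_j^2$. By (5.2), $d_{x_j}d_{s_j}=\frac14(g_j^2-\eta_j^2)$, and (2.2) gives the identity.

The differences $\zeta_j=\xi_j-\xi_0\prod_{i\le j}\cos\varphi_i$ obey the same recursion as $\xi_j$, with $\zeta_0=0$. Hence $\zeta_j^2\le\zeta_{j-1}^2+g_j^2$, which gives the inequality. ■

### 5.3 Locating the second order error

We now show that some $\eta_j$ is always large. We compare a chain with the exact folding

$$\bar u_0=u_0,\qquad \bar u_j=|\bar u_{j-1}|-a_j .$$

**Lemma 5.3.** *Let $0<z\le1$ and $0\le r<m$. In at least one chain, the numbers $\ell_j=|\bar u_{j-1}|/a_r$ satisfy*

$$\ell_j\ge\frac16\quad(1\le j\le r+1),\qquad \ell_{r+1}\le1,\qquad \sum_{j=1}^{r+1}\ell_j^{-1/2}\le30 .$$

**Proof:** Since $|u_0|\le a_0$, induction gives $|\bar u_j|\le a_j$. So $\ell_{r+1}\le1$.

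The two values of $u_0$ differ by $2^ra_r/3$, which is at distance $a_r/3$ from $a_r\mathbb Z$. We choose a chain in which $u_0$ is at distance at least $a_r/6$ from $a_r\mathbb Z$. For $j\le r$ we have $\bar u_j\equiv\pm u_0\pmod{a_r}$. This proves the lower bound on the $\ell_j$.

Let $T=2^ia_r$ with an integer $i\ge0$, and let $j$ be the first index with $|\bar u_j|\le T$. By induction, $|\bar u_l|\ge a_l-T$ for all $l>j$. So any later index with $|\bar u_l|\le T$ has $a_l\le2T$, that is, $l\ge r-i-1$. Hence at most $i+3$ of the numbers $\ell_1,\dots,\ell_{r+1}$ are at most $2^i$. Therefore

$$\sum_{j=1}^{r+1}\ell_j^{-1/2}\le3\sqrt6+\sum_{i\ge1}(i+3)2^{-(i-1)/2}<30 .\qquad ■$$

**Lemma 5.4.** *Consider an iterate with $0<z\le1$. Let $\rho>0$ and $0\le r<m$ satisfy*

$$100\rho\sqrt\mu\le a_r<200\rho\sqrt\mu. \tag{5.5}$$

*Then one of the chains has a coordinate $J$ such that*

$$|\eta_J|\ge\left(\tfrac12|\xi_0|-\|g\|\right)\sin\varphi_J-|g_J|, \tag{5.6}$$

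*and one of the following holds:*

*(i) $J=r+1$ and $1/\sin\varphi_J\le1+150\rho/v_J$;*

*(ii) $v_J>\rho$ and $1/\sin\varphi_J\le18(v_J/\rho)^3$.*

**Proof:** Take the chain of Lemma 5.3. Let $J$ be the first $j\le r$ with $v_j^2>3\rho^2\sqrt{\ell_j}$, and let $J=r+1$ if there is none. Put $E_j=y_j-|u_{j-1}|\ge0$. By (5.1), $|u_j-\bar u_j|\le E_1+\dots+E_j$. We claim that

$$E_j\le0.0012\,a_r\ell_j^{-1/2}\qquad(1\le j<J).$$

Suppose this holds for the indices below $j$. Then $|u_{j-1}-\bar u_{j-1}|\le0.036\,a_r$ by Lemma 5.3. Since $\ell_j\ge\frac16$, we get

$$\tfrac12\ell_ja_r\le|u_{j-1}|\le\tfrac32\ell_ja_r. \tag{5.7}$$

For $j<J$ it follows that

$$E_j\le\frac{2\mu v_j^2}{|u_{j-1}|}\le\frac{12\mu\rho^2}{a_r\sqrt{\ell_j}},$$

and (5.5) proves the claim. In particular, (5.7) holds for all $j\le J$.

By (5.7), $y_j\ge a_r/12$ for $j\le J$. Thus

$$\sum_{j<J}(1-|\cos\varphi_j|)=\sum_{j<J}\frac{E_j}{y_j}\le12\cdot0.036<\frac12 .$$

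So $\prod_{j<J}|\cos\varphi_j|\ge\frac12$, and (5.4) gives $|\xi_{J-1}|\ge\frac12|\xi_0|-\|g\|$. This proves (5.6).

Finally, $y_J\le|u_{J-1}|+2\sqrt\mu\,v_J$. Together with (5.5) and (5.7), this gives

$$\frac1{\sin\varphi_J}\le1+\frac{150\,\ell_J\rho}{v_J}.$$

If $J=r+1$, then $\ell_J\le1$, and (i) holds. Otherwise $v_J^2>3\rho^2/\sqrt6>\rho^2$ and $\ell_J<\frac19(v_J/\rho)^4$, so (ii) holds. ■

## 6. Length of the Steps and Complexity

In Sections 6.1 and 6.2 we run Algorithm 1 on $\mathcal H(n,\kappa,m)$ from its starting point, and assume

$$m=\left\lceil\log_2\frac{\kappa n^2}\varepsilon\right\rceil\le n^{1/4},\qquad \kappa\ge C_*\left(m+\lambda^{-2}\right). \tag{6.1}$$

The large constant $C_*$ is chosen after the constants $V,\nu,H,C_1$ below. By (3.3) and (6.1),

$$mn^{1/6}+m^2=o\left(\frac{\lambda\sqrt{mn}}Q\right),\qquad \lambda^{-6}mn^{1/6}=o(\lambda\sqrt n). \tag{6.2}$$

### 6.1 Estimates for a single step

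Define

$$V=2+4\sqrt{C_0},\qquad \nu=\frac{\sqrt{1+\tau_0}-1}2,\qquad H=\frac{4000V}\nu,\qquad G=\frac{\lambda\sigma}H .$$

We will use Lemma 5.4 with $\rho=V$ and with $\rho=20\lambda$. Since $(1-\theta)\varepsilon/n\le\mu\le1$, in both cases

$$1\le\frac\sigma{100\rho\sqrt\mu}<\frac{\kappa n^2}\varepsilon\le2^m .$$

So (5.5) determines an index $0\le r<m$.

Let $B$ be the sum of $\psi(v_j)$ over the $2m$ chain coordinates, and put

$$\bar B=C_1\left(\frac{\lambda\sqrt{mn}}Q+\frac n\sigma\right).$$

The constant $C_1\ge1$ is fixed in the proof of Lemma 6.2. We call an iterate of the $k$-th outer iteration *regular* if

$$z\le1,\qquad v_0\ge1,\qquad v_j\le2v_0\ \text{ for all chain coordinates},\qquad B\le\bar B+kmV^2 .$$

By (3.1) and (3.2), we always have $v_0\le V/2$. Also $k\le U\le Cm$. Using (6.2), a regular iterate therefore satisfies

$$\frac\lambda2\le v_i\le V\ \text{ for all }i,\qquad B\le2\bar B=O(n^{5/8}). \tag{6.3}$$

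The starting point is regular with $k=0$. An update of $\mu$ preserves regularity, since it multiplies $v$ by a number greater than 1 and raises each $\psi(v_j)$ by at most $V^2/2$.

Now suppose that an inner iteration starts at a regular iterate. Since $\Psi(v)\ge\tau_0n$ and $B=o(n)$, we have $\frac12(v_0^2-1)\ge\psi(v_0)\ge\frac12\tau_0$. Thus

$$v_0\ge1+2\nu,\qquad 2\nu\le-g_0\le v_0,\qquad |\xi_0|\ge\nu\sigma,\qquad \|g\|\ge\nu\sqrt n. \tag{6.4}$$

By (5.3) and the convexity of $\psi$, a feasible step lowers the clock part of $\Psi$ by at most $\frac12V^2n\alpha$. Hence

$$B^+\le B+f(\alpha)+\tfrac12V^2n\alpha. \tag{6.5}$$

The next three lemmas refer to such an inner iteration.

**Lemma 6.1.** *If $\|g\|\le G$, then every feasible step satisfies $\alpha<H/\sigma$.*

**Proof:** The feasible steps form an interval with left endpoint 0, so it suffices to exclude $\alpha=H/\sigma$. Apply Lemma 5.4 with $\rho=V$. Case (ii) is impossible by (6.3), so $\sin\varphi_J\ge v_J/(151V)$. We have $\|g\|\le\nu\sigma/4$ and $\alpha|g_J|\le\lambda\le2v_J$. Therefore (5.6) gives

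$$\alpha|\eta_J|\ge\frac{H\nu}{604V}v_J-2v_J>4v_J\ge|2v_J+\alpha g_J| .$$

If the step were feasible, (5.4) would give $(v_J^+)^2<0$. ■

**Lemma 6.2.** *If the step has sufficient decrease, then the new iterate is regular, and*

$$\alpha\sigma\le H,\qquad \alpha\|g\|\le\lambda. \tag{6.6}$$

**Proof:** Suppose first that $\gamma\|g\|^2\le V^2n$. Since $\kappa\ge C_*\lambda^{-2}$, we have $\|g\|\le G$, and Lemma 6.1 gives (6.6). By Lemma 3.1c,

$$\psi(v_j)\le V^2+n^{1/6}+\frac{64\lambda}Q(|g_j|+V).$$

We sum over the chains and use the Cauchy–Schwarz inequality and (6.2). This gives $B\le C\lambda\sqrt{mn}/Q$, where $C$ does not depend on $C_1$. By (6.5), $B^+\le B+V^2Hn/(2\sigma)$. We fix $C_1$ so large that these two estimates imply $B^+\le\bar B$.

Suppose next that $\gamma\|g\|^2>V^2n$. Then (2.3) and (6.5) give

$$0\le B^+\le B-\tfrac12\gamma\alpha\|g\|^2 .$$

So the required bound on $B$ is preserved. If $\|g\|\le G$, Lemma 6.1 again gives (6.6). If $\|g\|>G$, then

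$$\frac{\alpha\|g\|}\lambda\le\frac{4\bar B}{\gamma\lambda G}=\frac{4HC_1}\gamma\left(\frac1{\lambda Q}\sqrt{\frac m\kappa}+\frac1{\kappa\lambda^2}\right)\le1,$$

by (6.1) and $\lambda Q\ge1$. Hence also $\alpha\sigma\le\lambda\sigma/G=H$. This proves (6.6) in all cases.

It remains to check the other conditions of regularity. By (5.3) and (6.4), $z$ decreases and $v_0^+\ge1+2\nu-HV/(2\sigma)\ge1$.

If $v_j\ge v_0$, then $g_j/v_j\le g_0/v_0$, because $b(t)/t$ is decreasing. So (2.2) gives $v_j^+/v_j\le v_0^+/v_0$, and $v_j^+\le2v_0^+$. If $v_j<v_0$, then

$$v_j^+\le v_0^++\frac\alpha2(g_j-g_0)\le v_0^++\lambda\le2v_0^+.\qquad ■$$

Exact line search need not satisfy (2.3) in general. On our problems it does, provided that

$$\kappa\ge C_*\,m\,(Q/\lambda)^2. \tag{6.7}$$

**Lemma 6.3.** *Take $\gamma=\frac1{32}$ and assume (6.7). Then the step of exact line search has sufficient decrease.*

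**Proof:** By Lemma 3.1a, (3.1) and (6.3),

$$\|g\|\le V\sqrt n+\frac{4Q}\lambda(B+4m)\le C\left(\sqrt{mn}+\frac{Qn}{\lambda\sigma}\right)\le\frac G{8Q}.$$

The last inequality uses (6.7). Lemma 6.1 gives $\alpha\le H/\sigma$, so $\alpha\|g\|\le\lambda/(8Q)$. By (2.2), $v_i^+\le(1+\frac1{8Q})v_i$ for all $i$.

At the minimizer, $f'(\alpha)=\sum_ih'((v_i^+)^2)(v_ig_i+2\alpha d_{x_i}d_{s_i})=0$. Since $h$ is convex, we obtain

$$f(\alpha)\le\sum_ih'\big((v_i^+)^2\big)\left(\alpha v_ig_i+\alpha^2d_{x_i}d_{s_i}\right)=-\frac\alpha4\sum_iT_i,\qquad T_i:=v_ig_i\left(\frac{b(v_i^+)}{v_i^+}-1\right).$$

We estimate $T_i$ in three cases.

*Clock coordinates.* Here $1\le v_0^+\le v_0$. By Lemma 3.1a with $t=1$, we have $\psi''\le1+4Q$ on $[1,\infty)$. Since $\alpha Q=o(1)$, we get $\psi'(v_0^+)\ge\frac12|g_0|$. Thus $T_i\ge|g_0|\psi'(v_0^+)\ge\frac12g_0^2$.

*Chain coordinates with $g_j\ge0$.* Here $v_j\le1$. Lemma 3.1a and the monotonicity of $b(t)/t$ give

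$$\frac{b(v_j^+)}{v_j^+}\ge\left(1+\frac1{8Q}\right)^{-4Q-1}\frac{b(v_j)}{v_j}\ge\frac{b(v_j)}{2v_j}.$$

So $T_j\ge\frac12g_j(g_j-v_j)\ge\frac14g_j^2-\frac14$.

*Chain coordinates with $g_j<0$.* Here $|g_j|\le V$. Lemma 3.1a, applied at the new iterate, gives $T_j\ge-8V^2Q\lambda^{-2}\beta(v_j^+)$. By (6.5), $B^+=O(n^{5/8})$. So by (3.1) these terms have sum at least $-o(n)$.

Altogether, $\sum_iT_i\ge\frac14\|g\|^2-o(n)\ge\frac18\|g\|^2$ by (6.4). ■

By induction, all iterates are regular if every step has sufficient decrease. Under (6.7), this includes exact line search.

### 6.2 A potential function

Fix an outer iteration, and let $r$ be given by (5.5) with $\rho=20\lambda$. Let $I$ consist of the coordinate number $r+1$ of each chain. Define

$$\Phi(v)=\sum_{j\in I}v_j^2+\lambda^{-6}\sum_{j}\max\{v_j^2-100\lambda^2,\,0\},$$

where the second sum runs over all $2m$ chain coordinates. The first sum has only two terms, and the second sees only coordinates on which the barrier is weak. This is why the estimate below loses no logarithmic factor. By (6.2) and (6.3), at regular iterates

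$$0\le\Phi(v)\le\lambda\sqrt n. \tag{6.8}$$

**Lemma 6.4.** *If an inner iteration starts at a regular iterate and has sufficient decrease, then*

$$\Phi(v^+)\le\Phi(v)+C\lambda\alpha\|g\|-c\,\sigma^2\alpha^2 .$$

**Proof:** Let $\tilde v=v+\frac\alpha2g$. We pass first from $v$ to $\tilde v$, and then from $\tilde v$ to $v^+$.

By (6.6), $|\tilde v_j-v_j|\le\lambda/2$. If $v_j<8\lambda$, then coordinate $j$ contributes nothing to the second sum, either at $v$ or at $\tilde v$, and $\tilde v_j^2-v_j^2\le9\lambda\alpha\|g\|$. If $v_j\ge8\lambda$, then $|g_j|\le n^{1/6}$ by Lemma 3.1b and (6.3), so $|\tilde v_j^2-v_j^2|\le C\alpha n^{1/6}$. Using (6.2) and (6.4), we get

$$\Phi(\tilde v)-\Phi(v)\le18\lambda\alpha\|g\|+C\alpha\lambda^{-6}mn^{1/6}\le C\lambda\alpha\|g\|. \tag{6.9}$$

Next, $v^+\le\tilde v$, and $\Phi$ is nondecreasing in each coordinate. It therefore suffices to estimate the loss in the coordinate $J$ of Lemma 5.4. By (5.6) and (6.4),

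$$\frac{\nu^2\sigma^2}{12}\le\frac{\eta_J^2+g_J^2}{\sin^2\varphi_J}+\|g\|^2. \tag{6.10}$$

Put $D=\frac14\alpha^2\eta_J^2$. By (5.4), $D=\tilde v_J^2-(v_J^+)^2$.

In case (i), $J\in I$, so $\Phi(\tilde v)-\Phi(v^+)\ge D$. Since $v_J\ge\lambda/2$, we have $1/\sin\varphi_J\le6001$. Thus (6.10) gives $\eta_J^2\ge c\sigma^2-C\|g\|^2$.

In case (ii), $\tilde v_J\ge19\lambda$ and $D\le\tilde v_J^2$. Hence

$$\Phi(\tilde v)-\Phi(v^+)\ge\lambda^{-6}\min\{D,\ \tilde v_J^2-100\lambda^2\}\ge\tfrac12\lambda^{-6}D .$$

Here $1/\sin^2\varphi_J\le C\lambda^{-6}$ and $\lambda^{-6}g_J^2\le\lambda^{-6}n^{1/3}\le\|g\|^2$. Thus (6.10) gives $\lambda^{-6}\eta_J^2\ge c\sigma^2-C\|g\|^2$.

In both cases,

$$\Phi(\tilde v)-\Phi(v^+)\ge c\sigma^2\alpha^2-C\alpha^2\|g\|^2 .$$

By (6.6), $\alpha^2\|g\|^2\le\lambda\alpha\|g\|$. Combining this with (6.9) proves the lemma. ■

### 6.3 Iteration complexity

**Theorem 6.5.** *Fix $\theta$, $\tau_0$ and $\gamma$. There are constants $c,C_*>0$ such that the following holds for all large $n$. Let $\tau=\tau_0n$, $1\le q\le\log n$ and $0<\varepsilon\le1$, and assume (6.1). If every step has sufficient decrease, then Algorithm 1, applied to $\mathcal H(n,\kappa,m)$ from its starting point, takes at least*

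$$c\,\kappa\sqrt n\,(\log n)^{\frac1q}\log\frac n\varepsilon$$

*iterations. If (6.7) also holds, the same is true for exact line search.*

**Proof:** By Lemmas 6.2 and 6.3, it suffices to prove the first statement. We may assume that the algorithm stops. Let $\alpha_1,\dots,\alpha_N$ be its step sizes, and let $g^1,\dots,g^N$ be the corresponding values of $g$.

A step multiplies $z$ by $1+\alpha g_0/(2v_0)$. By (6.4) and (6.6), it therefore lowers $\log z$ by an amount between $\nu\alpha/V$ and $\alpha$. Initially $z=1$. At the end, $z=v_0\sqrt\mu$ with $1\le v_0\le V$ and $(1-\theta)\varepsilon/n\le\mu<\varepsilon/n$. So the total decrease of $\log z$ is $\frac12L+O(1)$, and

$$cL\le\sum_{k=1}^N\alpha_k\le CL. \tag{6.11}$$

Summing (2.3) and using (3.2), we get $\sum_k\alpha_k\|g^k\|^2\le C_0nU/\gamma\le CnL$. By (6.11) and the Cauchy–Schwarz inequality,

$$\sum_{k=1}^N\alpha_k\|g^k\|\le C\sqrt n\,L .$$

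Now we sum the inequality of Lemma 6.4 within each outer iteration and use (6.8). This gives

$$c\,\sigma^2\sum_{k=1}^N\alpha_k^2\le U\lambda\sqrt n+C\lambda\sum_{k=1}^N\alpha_k\|g^k\|\le C\lambda\sqrt n\,L .$$

A last application of the Cauchy–Schwarz inequality yields

$$N\ge\frac{\left(\sum_k\alpha_k\right)^2}{\sum_k\alpha_k^2}\ge\frac{c\,\sigma^2L}{\lambda\sqrt n}=\frac{c\,\kappa\sqrt n\,L}\lambda .\qquad ■$$

Theorems 4.2 and 6.5 together determine the order of the worst case.

**Corollary 6.6.** *Assume (6.1) and $\kappa\ge q\log n$. With the step $\hat\alpha$ or with backtracking, the worst case number of iterations of Algorithm 1 on $P_*(\kappa)$ LCPs of dimension $n$ is*

$$\Theta\left(\kappa\sqrt n\,(\log n)^{\frac1q}\log\frac n\varepsilon\right).$$

*No rule with sufficient decrease has a smaller order. Under the additional condition (6.7), exact line search has the same order.*

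We can now say when the $\kappa$-free bound of [3] is true.

**Corollary 6.7.** *Let $2\le q=q(n)\le\log n$, let $\kappa=\kappa(n)\ge0$, and let $\varepsilon=n^{-a}$ with a fixed $a\ge0$. Some rule with sufficient decrease attains the bound (1.2) on all $P_*(\kappa)$ LCPs if and only if $\kappa=O(q\log n)$.*

**Proof:** If $\kappa=O(Q)$, Theorem 4.2 gives (1.2) for backtracking.

Otherwise $\kappa/Q\to\infty$ along a subsequence. Put $\kappa'=\min\{\kappa,n\}$. Then $\kappa'/Q\to\infty$ along this subsequence, and every $P_*(\kappa')$ matrix is a $P_*(\kappa)$ matrix. For $\kappa'$ we have $m=O(\log n)$, and $\lambda^{-2}\le\log n$ because $q\ge2$. So (6.1) eventually holds for $\kappa'$. The lower bound of Theorem 6.5 then exceeds the expression in (1.2) by the unbounded factor $c\kappa'/Q$. ■

**Remark 6.8.** The proofs use the kernel only through the properties listed in Section 3. These also hold for the self-regular kernel

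$$\psi(t)=\frac{t^2-1}2+\frac{t^{1-Q}-1}{Q-1},\qquad Q=\log n,$$

if we take $\lambda=\frac18$, $\beta(t)=t^{1-Q}/(Q-1)$ and $b(t)=t^{-Q}$. Indeed, $\psi(t)\le C_0n$ implies $t\ge\exp(-2)>\lambda/2$. The rest of Lemma 3.1 follows from $-tb'(t)=Qb(t)$ and $tb(t)=(Q-1)\beta(t)$, together with $b,\beta\le1$ on $[1,\infty)$.

This kernel attains the bound $O((1+2\kappa)\sqrt n\log n\log\frac n\varepsilon)$ of [9]. Under (6.1), its worst case with backtracking is therefore $\Theta(\kappa\sqrt n\log\frac n\varepsilon)$, and no rule with sufficient decrease does better.

**Remark 6.9.** The lower bound concerns Algorithm 1 and not the difficulty of the problems, which are triangular and can be solved by forward substitution. Apart from exact line search, it does not cover steps that violate (2.3). It also leaves open thresholds $\tau=o(n)$ and parameters outside (6.1). In particular, we have not proved the "only if" part of Corollary 6.7 for $1\le q<2$ or for exact line search.
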